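# On the Reach of Clamped Entropy in LLM-RL

Claude

*Autonomous unpublished manuscript*

## Abstract

When every rollout on a query is wrong, group-relative advantages vanish and only the entropy bonus moves the policy. We ask how rare a correct response the bonus can uncover, and how the answer depends on clamping the entropy to the top $k$ tokens. We settle both questions for tabular softmax policies trained on sampled rollouts.

For a fixed vocabulary and group size, a query with base success probability $\delta$ needs $\Omega\big(2^{\sqrt{2\log_2(1/\delta)}}\big)$ steps before its first correct rollout. This holds for every base model, every horizon, and every adaptive choice of clamp and bounded coefficient. Each clamp level $k\ge2$ attains the bound on some tasks, up to a constant factor. Moreover, the set of levels that attain it can be prescribed arbitrarily, with all other levels needing $\Omega(1/\delta)$ steps. Changing the clamp by one token can therefore turn $T$ steps into $T^{(1/2+o(1))\log_2T}$, and this is the largest possible gap between tuned methods.

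## 1 Introduction

RL with verifiable rewards improves an LLM by reinforcing the correct responses it samples. On a hard query there may be none. GRPO (Shao et al., 2024) then assigns zero advantage to every rollout, and a model that succeeds with probability $\delta$ waits about $1/\delta$ rollouts for its first signal. An entropy bonus (Williams & Peng, 1991; Mnih et al., 2016; Schulman et al., 2017) keeps acting during this wait, so it might shorten it.

Shen (2025) argues that the usual bonus is ill-suited to large vocabularies and proposes AEnt. It uses the entropy of the policy renormalized on its most probable tokens, with an adaptive coefficient. The motivation is a bound on the bias of approximate stationary points of the unclamped objective. The clamped entropy itself is left without analysis.

However, a statement about stationary points does not say whether a correct response will be sampled in the first place. It also barely distinguishes clamp levels. With one correct response, shrinking the vocabulary from $N$ to $k$ multiplies the bias term by $\ln k/\ln N$, which is about $0.97$ when a third of an LLM vocabulary is removed.

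In this work, we study the number of steps until the first correct rollout. We make two contributions:

- **A sharp limit on the reach of the bonus.** For a fixed vocabulary, $T$ steps multiply the expected probability of any response by at most $T^{\frac12\log_2T+O(1)}$, whatever the horizon. A bound $T^{O(\log T)}$ holds uniformly over vocabularies. The fastest possible discovery time is $\Theta\big(2^{\sqrt{2\log_2(1/\delta)}}\big)$, which is smaller than every power of $1/\delta$.
- **The worst-case price of a clamp level.** For any nonempty set of levels $k\ge 2$, we construct tasks on which AEnt attains this time at exactly those levels. The other levels do no better than unregularized training, up to constants, however their coefficients are scheduled.

### 1.1 Related works

**Limits imposed by the base model.** Yue et al. (2025) and Wu et al. (2025) argue that RL mostly reinforces responses the base model can already sample. Mousavi-Hosseini & Erdogdu (2026) show that, for linear autoregressive models with a margin, policy gradient needs a number of reward queries of order $1/\delta$, and that this is essentially minimax optimal. A minimax bound concerns the hardest task. It leaves open how much a bonus gains on a favorable one, which is what we determine. A. Huang et al. (2026) study how reward gradients destroy coverage that the base model has.

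**Entropy regularization and its truncations.** Mei et al. (2020a) prove linear convergence of entropy-regularized softmax policy gradient, with constants that depend on the smallest action probabilities. Mei et al. (2020b) show that a saturated softmax is slow to escape, and Li et al. (2021) chain delays across states to obtain exponential lower bounds. We borrow both of these ideas. Those lower bounds are for specific hard instances, whereas ours holds on every task.

Truncated bonuses also appear in SIREN (Jiang et al., 2025) and TRE (C. Huang et al., 2026), with empirical support. The latter attributes the failure of full entropy to probability leaks that accumulate along a response. The "fuses" in Section 4 use this mechanism. We know of no earlier sharp bound on how much a clamped or unclamped bonus can amplify a response.

## 2 Preliminaries

**Tasks.** Fix a query and a vocabulary $\mathcal A=\{1,\dots,N\}$ with $N\ge2$. A state $s$ is a response prefix. As in Shen (2025), the policy is a softmax $\pi_\theta(a|s)\propto\exp(\theta_{s,a})$ with separate logits at each state. A *task* consists of a horizon $H$, a base policy $\pi_0$, and a nonempty set $\mathcal A_H^*\subseteq\mathcal A^H$ of correct responses. Correct responses have reward $1$ and the others have reward $0$. We write $\delta=\pi_0(\mathcal A_H^*)$.

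**Clamped entropy.** Rank the tokens at each state by probability, breaking ties by index. Let $h_k(\theta_s)$ be the entropy of $\pi_\theta(\cdot|s)$ renormalized on the first $k$ tokens. We call $k$ the *level*. AEnt with clamping percentage $p$ has $k=(1-p)N$. Level $N$ is the usual token-level bonus, and level $1$ is no bonus.

**Training.** Step $t=0,1,\dots$ samples $G$ responses from the current policy $\pi_t$. Let $f_t(s)$ be the fraction that visit $s$. The algorithm takes a gradient step of size $\eta$ on the batch objective
$$\mathcal L_{\rm PO}(\theta)+\lambda_t\sum_s f_t(s)\,h_k(\theta_s).$$
The sampled states are held fixed, as in AEnt. Until a correct response appears, the GRPO or REINFORCE term $\mathcal L_{\rm PO}$ has zero gradient, so
$$\theta^{t+1}_s=\theta_s^t+\alpha_t f_t(s)\,\nabla h_k(\theta_s^t),\qquad \alpha_t=\eta\lambda_t. \tag{2.1}$$
The gradient is taken with the top-$k$ set held fixed. We assume throughout that
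$$0\le\alpha_t\le\alpha\le\frac1{2\Lambda},\qquad\text{where }\Lambda=1+\ln N .$$
A *schedule* is any rule that chooses $\alpha_t$ from the history before step $t$. AEnt's adaptive coefficient gives a schedule with values in $[\eta\lambda_{\rm low},\eta\lambda_{\rm high}]$.

**Discovery time.** We call the first correct rollout the *discovery*. Let $\mathsf T$ be the least $T$ such that discovery occurs in the first $T$ steps with probability at least $1/2$. Without a bonus, $\mathsf T\le\lceil1/(G\delta)\rceil$. Updates after discovery do not affect $\mathsf T$, so unless stated otherwise $\pi_t$ denotes the process that follows (2.1) forever.

## 3 A limit on what the bonus can uncover

We first bound the effect of the bonus on an arbitrary task.

**Proposition 1 (Bounds under any clamping).** *Allow the level and the coefficient in (2.1) to depend on the state, the step and the history. There are absolute constants $C,c>0$ such that the following hold on every task.*

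*(I) Let $m=\log_2(4+\alpha\Lambda T)$. Every response $y$ satisfies $\mathbb E\,\pi_T(y)\le A(T)\,\pi_0(y)$, where*
$$\log_2A(T)=\min\Big\{\tfrac12\big(m+C\log_2N\big)^2,\;Cm^2\Big\}.$$

*(II) Discovery occurs in the first $T$ steps with probability at most $GT\,A(T)\,\delta$. In particular, if $\Delta=\log_2\frac1{2G\delta}\ge0$, then*
$$\mathsf T\ge\max\Big\{N^{-C}\,2^{\sqrt{2\Delta}},\;c\,2^{c\sqrt\Delta}\Big\}.$$

The proposition covers nucleus masks and bonuses applied only at selected states. By (II), any query on which discovery takes $T$ steps can also be solved by drawing $G\cdot T^{O(\log T)}$ samples from the base model.

**Each correction halves the traffic available for the next.** The bonus never changes the ranking of tokens. At best it lifts an unlikely token into a tie with the top one, after which half of the rollouts follow it. The $i$-th non-greedy token of a response is therefore trained on about $T/2^i$ visits, and its probability can grow by roughly that factor. The product of these factors is about $2^{\frac12\log_2^2T}$.

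The proof must handle two further effects. First, a token of rank $j$ can gain more, because the tokens above it can merge one after another. Its gain has exponent $1+\frac12+\dots+\frac1{j-1}$, which never exceeds the $\log_2j$ halvings it costs. Second, a large logit gap closes faster than the estimate above by a factor of order $\log T$. However, the roughly $\log_2T$ gaps must share the $T$ steps, and the two logarithms cancel. This is why the discovery time can be determined up to a constant factor.

## 4 The effect of token space clamping

We now show that Proposition 1 is tight, and that the clamp decides whether it is attained. In this section, constants may depend on $N,G,\eta,\alpha$ and on a lower limit $\alpha_{\rm low}\in(0,\alpha]$.

### 4.1 Any set of levels can be the efficient one

**Proposition 2 (Separation of levels).** *Let $K\subseteq\{2,\dots,N\}$ be nonempty. There is a family of tasks with $\delta\to0$, $|\mathcal A_H^*|=|K|$ and $H=O(\log(1/\delta))$ such that:*

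*(I) Every level in $K$, under every schedule with values in $[\alpha_{\rm low},\alpha]$, has $\mathsf T=\Theta\big(2^{\sqrt{2\log_2(1/\delta)}}\big)$.*

*(II) Every level outside $K$, under every schedule with values in $[0,\alpha]$, has $\mathsf T=\Omega(1/\delta)$.*

*(III) Suppose $|K|=1$ and the run in (I) uses unregularized REINFORCE from the discovery step on. With probability at least $1/2$, its success probability reaches $1/2$ within $O\big(2^{\sqrt{2\log_2(1/\delta)}}\big)$ steps.*

For $N\ge3$, the choice $K=\{N-1\}$ shows that removing only the least likely token gives a superpolynomial gain that no retuning of the full bonus recovers. The choice $K=\{N\}$ shows that every clamp can lose as much. Since $K$ is arbitrary, performance need not be unimodal in $p$. So raising $p$ until performance falls, the tuning rule suggested by Shen (2025), has no general guarantee. By (III), discovery is the bottleneck for learning on these tasks.

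### 4.2 Construction

Let $B$ be a large real number. A *spike* $\mathrm{Sp}(n,b)$ is a state at which token $1$ has base logit $0$, tokens $2,\dots,n$ have base logit $-b$, and the others have base logit $-B^2$. Set
$$U=\frac{e^B}{B},\qquad \rho=1+\frac1{2N},\qquad F=\lceil3B^2\rceil,\qquad v_i=\frac{\epsilon U}{2^iB},\qquad b_i=\ln(v_i\ln v_i).$$
Here $\epsilon\in(0,1)$ is a small constant chosen in the proof. Let $M$ be the largest $i$ with $v_i\ge B$.

For each $k\in\{2,\dots,N\}$ we define a response $y^k$. It begins with token $k$ and then passes through the following states in order.

| States | Base logits | Token of $y^k$ | Lifetime under level $k'\ge2$ |
|---|---|---|---|
| $F$ narrow fuses | $\mathrm{Sp}(2,B+\ln(2\rho))$ | 1 | $\rho U$ |
| $F$ wide fuses | $\mathrm{Sp}(N,B+\ln(k\rho))$ | 1 | $\rho Uk/k'$ |
| one timer | $\mathrm{Sp}(k,B+\ln k)$ | 2 | $Uk/\min\{k,k'\}$ |
| locks $i=1,\dots,M$ | $\mathrm{Sp}(2,b_i)$ | 2 | $O(v_i)$ |

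The root and all other states are uniform. The horizon is $H=2F+M+2$, and $\mathcal A_H^*=\{y^k:k\in K\}$.

The *lifetime* of a spike is the total update weight after which its top token ceases to dominate (Lemmas 4 and 5). To produce $y^k$, the timer must expire while the fuses are intact. If $k'<k$, the narrow fuses expire first. If $k'>k$, the wide fuses do. Only $k'=k$ leaves a window, and the locks open one by one inside it.

### 4.3 The sharp rates

Let $\mathsf T_k$ be the least value of $\mathsf T$ over all schedules at level $k$.

**Corollary 1.** *Fix a level $k\ge2$ and any level $k'\ne k$.*

*(I) As $\delta\to0$, the minimum of $\mathsf T_k$ over tasks with base success probability at most $\delta$ is $\Theta\big(2^{\sqrt{2\log_2(1/\delta)}}\big)$.*

*(II) Every task satisfies $\log_2\mathsf T_{k'}\le\frac12\log_2^2\mathsf T_k+O(1+\log\mathsf T_k)$. Equality holds, up to the error term, on a family of tasks with $\mathsf T_k\to\infty$.*

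## 5 Conclusion and future directions

We determined how rare a response a token-level entropy bonus can uncover, and how much the clamp level can matter. The possible gain over sampling the base model is quasi-polynomial, and all of it can hinge on one token of the clamp.

The limit in Proposition 1 applies to every task. The tasks in Proposition 2 are designed, and we do not claim that they are typical. Our model uses tabular logits and plain gradient steps. It does not cover shared parameters, Adam, or a bonus differentiated through the state distribution, and it would be useful to know which of these escape the limit. The best exponent when $N$ grows polynomially with $T$ also remains open.

## A Appendix

### A.1 Additional notations

**A single state.** Label the tokens by rank, with logits $x_1\ge\dots\ge x_N$, probabilities $\pi(j)$, and *gaps* $D_j=x_1-x_j$. At level $k$, let $q$ be the renormalized policy, with $q_j=0$ for $j>k$. Put $\bar D=\sum_jq_jD_j$. Since $\ln q_j=\ln q_1-D_j$ for $j\le k$, we have $\bar D=h_k+\ln q_1\in[0,\ln N]$. The standard formula for $g=\nabla h_k$ becomes
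$$g_j=q_j(D_j-\bar D),\qquad\text{so}\qquad \sum_jg_j=0,\qquad-\frac\Lambda j\le g_j\le D_je^{-D_j}. \tag{A.1}$$
A *step of weight* $\gamma\in[0,1/(2\Lambda)]$ replaces $x$ by $x+\gamma g$.

**Clocks.** The *clock* of $s$ at time $t$ is its total weight $\sum_{t'<t}\alpha_{t'}f_{t'}(s)$. Let $d_t(s)$ be the probability that a rollout from $\pi_t$ visits $s$. For any schedule and any events $E_t$ determined before step $t$,
$$\mathbb E\sum_t\mathbf 1_{E_t}\alpha_tf_t(s)=\mathbb E\sum_t\mathbf 1_{E_t}\alpha_td_t(s). \tag{A.2}$$

**A threshold.** For $z\ge0$, let $L(z)=\ln(2u\ln u)$ with $u=e+z$. Then $L(z)\ge1$. Since $2\ln u\le u$, we also have $zL(z)e^{-L(z)}\le1$.

The constants $C,c$ may change from line to line. They are absolute in Lemmas 1–3 and Section A.3. Elsewhere they follow the convention of Section 4.

### A.2 Preliminary lemmas

**Lemma 1 (One step).** *A step of weight $\gamma$ decreases $D_j$ by*
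$$\gamma(g_j-g_1)=\gamma\big[q_jD_j+(q_1-q_j)\bar D\big]\in[0,\gamma\Lambda]. \tag{A.3}$$
*It preserves the ranking, and it does not increase $x_1$ or $\pi(1)$. The increase of $\ln\pi(j)$ is at most the decrease of $D_j$.*

*Proof.* Equation (A.3) follows from (A.1) and $q_jD_j\le1/e$. If $D_k=0$, then $g=0$ and there is nothing more to prove. Otherwise, for $D_j>0$ set $\kappa_j=(g_j-g_1)/D_j$. Then
$$\kappa_j=q_1\Big[e^{-D_j}+\bar D\,\frac{1-e^{-D_j}}{D_j}\Big]\le\Lambda\quad(j\le k),\qquad \kappa_j=\frac{q_1\bar D}{D_j}\quad(j>k).$$
Both expressions are nonincreasing in $D_j$. Since $g_k\ge0$, we have $\kappa_k\ge q_1\bar D/D_k$, so $\kappa_j$ is nonincreasing in $j$ throughout.

The step therefore multiplies the positive gaps by factors $1-\gamma\kappa_j\in[\frac12,1]$ that are nondecreasing in $j$. Zero gaps stay zero. This preserves the ranking. The remaining claims follow from $g_1\le0$, $\pi(1)=1/\sum_je^{-D_j}$ and $\pi(j)=\pi(1)e^{-D_j}$. ∎

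In particular, a token of base rank $j$ always has probability at most $1/j$.

**Lemma 2 (Large gaps barely move).** *Let $z_t,\varepsilon_t\ge0$ with $\sum z_t\le z$ and $\sum\varepsilon_t\le1$. Suppose $w^t\ge0$, and $w^{t+1}\ge w^t-z_tw^te^{-w^t}-\varepsilon_t$ whenever $w^t\ge1$. Then $w^0-w^t\le L(z)+2$ for all $t$.*

*Proof.* The claim is immediate if $w^0\le L(z)+2$. Otherwise $w^t\ge w^0-2$ by induction. Indeed, while all earlier terms exceed $L(z)$, the total decrease is at most $zL(z)e^{-L(z)}+1\le2$. ∎

**Lemma 3 (Gain at one state).** *Apply steps of total weight $\tau$ at arbitrary levels. For $j\ge2$, let $\Gamma_j$ be the increase of $\ln\pi(j)$.*

*(I) Both $\Gamma_j$ and the decrease of $D_j$ are at most $(L(N\tau)+2)\log_2j$.*

*(II) With $n=\lceil2+\Lambda\tau\rceil$, we have $\Gamma_j\le C\ln n\cdot\log_2\min\{j,n\}$.*

*Proof.* For $i\ge2$ define $w_i=\frac1{i-1}\sum_{l<i}x_l-x_i$, so that $0\le w_i\le D_i$. Adding $x_i$ to the first $i-1$ logits lowers their mean by $w_i/i$. Hence
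$$D_j=w_j+\sum_{i=2}^{j-1}\frac{w_i}i,\qquad 1+\sum_{i=2}^{j-1}\frac1i\le\log_2j, \tag{A.4}$$
where the inequality uses $1/i\le\log_2(1+1/i)$. By (A.1), one step decreases $w_i$ by
$$\gamma\Big(g_i+\frac1{i-1}\sum_{l\ge i}g_l\Big)\le\gamma\Big(D_ie^{-D_i}+\sum_{l\ge i}D_le^{-D_l}\Big). \tag{A.5}$$
The last bracket has at most $N$ terms. If $w_i\ge1$, each is at most $w_ie^{-w_i}$. By Lemma 2, $w_i$ decreases by at most $L(N\tau)+2$ in total. Now (A.4) and Lemma 1 give (I).

Next we prove (II). It follows from (I) if $N\le n$, so assume $N>n$. Two facts hold over any time interval.

(a) For $l\ge n$, the logit $x_l$ falls by at most $\Lambda\tau/n\le1$, by (A.1).

(b) Any logit $x_j$ rises by at most $L(\tau)+1$. By (A.1), it rises by at most $1$ up to the first time that $D_j<L(\tau)$. From then on it stays below $x_1$, which is nonincreasing.

Let $R=\sum_{l>n}e^{-D_l}$. Let $t_1$ be the first time that $R>n^{-2}$, or the final time if there is none. Before $t_1$, Jensen's inequality gives
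$$\sum_{l>n}D_le^{-D_l}\le R\ln(N/R)\le R\ln N+\sqrt R\le\Lambda/n .$$
So for $i\le n$ and $w_i\ge1$, the right side of (A.5) is at most $\gamma(nw_ie^{-w_i}+\Lambda/n)$. By Lemma 2 and (A.4), for $j\le n$ the increase of $\ln\pi(j)$ up to $t_1$ is at most $(L(n\tau)+2)\log_2j$.

If $t_1$ is not the final time, put $Z=\sum_le^{x_l}$ and $Y=\sum_{l>n}e^{x_l}$. At $t_1$ we have $Z\le ne^{x_1}+Y\le(n^3+1)Y$. By (a), $\ln Z$ later falls by at most $1+\ln(n^3+1)$. By (b), $\ln\pi(j)=x_j-\ln Z$ gains $O(\ln n)$ after $t_1$. Since $\tau\le n$, this proves (II) for $j\le n$.

For $j>n$, facts (a) and (b) give $\Gamma_j\le\Gamma_n+L(\tau)+2$. ∎

**Lemma 4 (Closing a gap).** *Let $D\ge1$ and $0<\varepsilon\le1$. At any level $k\ge2$, total weight $C(e^D/D+\ln(1/\varepsilon))$ brings $D_2$ from $D$ to at most $\varepsilon$.*

*Proof.* Let $\Phi(v)=\int_1^v(e^u/u)\,du$. By (A.3), a step from $D_2=v$ ends at or below $v'=v-\gamma ve^{-v}/N$. On $[v',v]$ the integrand is at least $e^{v-1}/v$. So $\Phi(D_2)$ falls by at least $\gamma/(eN)$. Finally, $\Phi(D)\le Ce^D/D$ and $\Phi(\varepsilon)\ge-e\ln(1/\varepsilon)$. ∎

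In a spike $\mathrm{Sp}(n,b)$, call the tokens after the $n$-th *dormant*. By Lemma 3(I), for large $B$ their gaps exceed $B^2/2$ as long as the clock is at most $e^{2B}$.

**Lemma 5 (Lifetime of a spike).** *Fix $\zeta\in(0,1)$ and a level $k\ge2$. Consider $\mathrm{Sp}(n,b)$ with $n\ge2$ and $b=B+O(1)$, and set $\ell=e^b/(B\min\{n,k\})$. For large $B$, we have $D_2\ge B-O(1)$ while the clock is at most $(1-\zeta)\ell$. Once the clock is at least $(1+\zeta)\ell$, we have $D_2\le1$.*

*Proof.* Let $n'=\min\{n,k\}$. The ranking is fixed, so by symmetry tokens $2,\dots,n'$ share one gap $D$. Apart from token $1$, any other token in the top $k$ is dormant. While $D\ge B-\sqrt B$ and the clock $\tau$ is at most $e^{2B}$, we have uniformly
$$q_1=1-o(1),\qquad q_2=(1-o(1))e^{-D},\qquad \bar D=(n'-1+o(1))Be^{-D}.$$
By (A.3), a step lowers $D$ by $(1+o(1))\gamma n'Be^{-D}$, which is $o(1)$. It therefore lowers $e^D$ by $(1+o(1))\gamma n'B$. Up to and including the step that takes $D$ below $B-\sqrt B$,
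$$e^D=e^b\big(1-(1+o(1))\,\tau/\ell\big).$$
This proves the first claim. It also shows that $D<B-\sqrt B$ by clock $(1+o(1))\ell$. By Lemma 4, a further weight $O(e^{B-\sqrt B})=o(\ell)$ gives $D\le1$. Gaps never increase, so the second claim follows. ∎

### A.3 Proof of Proposition 1

Fix $y$. Call a state along $y$ a *fork* if the next token of $y$ does not have rank $1$ there. By Lemma 1, only forks can increase the probability of $y$. List them in order as $s_1,s_2,\dots$, with ranks $j_i\ge2$. Set
$$\beta_i=\log_2j_i,\qquad J_i=\prod_{l<i}j_l,\qquad S=2^m,\qquad Q=S/m .$$
Fork $i$ is *early* if $J_i\le Q$, and *late* otherwise. It is *shut* at time $t$ if its token has probability at most $1/(2j_i)$. Define
$$\sigma_i=\alpha\Lambda\sum_{t<T}f_t(s_i)\,\mathbf 1\{i\text{ is late, or shut at }t\},\qquad X=\sum_{i\text{ early}}\frac{J_i\sigma_i}Q+\sum_{i\text{ late}}\sigma_i .$$
We bound the exponential moment of $X$, and then bound the gain of $y$ in terms of $X$.

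**Step 1: $\mathbb Ee^X\le e^{60m}$.** Condition on the history before step $t$ and consider one rollout. Let $\xi'$ be the sum of $J_i/Q$ over the early shut forks it visits. Let $\xi''$ be the number of late forks it visits, and put $\xi=\xi'+\xi''$.

Since $J_{i+1}\ge2J_i$, we have $\xi'\le2$. The sequence $J_id_t(s_i)$ starts at most at $1$, never increases, and at least halves after each shut fork. Therefore
$$\mathbb E\xi'\le2/Q,\qquad \mathbb P(\xi''\ge r)\le2^{1-r}/Q\quad(r\ge1).$$
Using $e^{\xi'/2}-1\le\xi'$ and $e^{\xi'/2}\le e$, we get
$$\mathbb Ee^{\xi/2}-1\le\mathbb E\xi'+e\,\mathbb E\big[e^{\xi''/2}-1\big]\le\frac1Q\Big(2+e\sum_{r\ge1}e^{r/2}2^{1-r}\Big)\le\frac{30}Q .$$
Step $t$ contributes to $X$ the mean of $G$ copies of $\alpha\Lambda\xi$. By convexity and $2\alpha\Lambda\le1$, the conditional exponential moment of this contribution is at most
$$\mathbb Ee^{\alpha\Lambda\xi}\le1+2\alpha\Lambda\big(\mathbb Ee^{\xi/2}-1\big)\le e^{60\alpha\Lambda/Q}.$$
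Iterating over $t<T$ proves the claim, because $\alpha\Lambda T/Q\le m$.

**Step 2: the gain at each fork.** Let $\Gamma^{(i)}$ be the increase, over the $T$ steps, of the log-probability of the token at fork $i$. For a late fork, Lemma 1 gives $\Gamma^{(i)}\le\sigma_i$.

For an early fork, apply Lemma 3(I) up to the first time the fork is not shut, or up to $T$ if that comes first. The weight spent until then is at most $\sigma_i$. Afterwards the probability can at most double, since it never exceeds $1/j_i$. Thus
$$\Gamma^{(i)}\le\ln2+\beta_i\big(L(N\sigma_i)+2\big)\le\beta_i\big(\psi(\sigma_i)+C\ln N\big),$$
where $\psi(\sigma)=\ln(e+\sigma)+\ln\ln(e+\sigma)$.

The function $\psi$ is increasing and concave, with $\psi'(\sigma)\le2/\sigma$. So $\psi(\sigma_i)\le\psi(\bar\sigma)+2\sigma_i/\bar\sigma$ for any $\bar\sigma>0$. Take $\bar\sigma=2\beta_iQ/J_i$. Then $e+\bar\sigma\le5\beta_iQ/J_i$ and $\ln(e+\bar\sigma)\le3\beta_im$, so $\psi(\bar\sigma)\le\ln(15\beta_i^2S/J_i)$. Since $\beta_i\le\log_2N$,
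$$\Gamma^{(i)}\le\beta_i\big(\ln(S/J_i)+C\ln N\big)+J_i\sigma_i/Q .$$

**Step 3: summing the gains.** Let $z=\sum_{i\text{ early}}\beta_i$, so $z\le m+\log_2N$. Since $\log_2J_i=\sum_{l<i}\beta_l$,
$$\sum_{i\text{ early}}\beta_i\log_2\frac S{J_i}=mz-\frac{z^2}2+\frac12\sum_{i\text{ early}}\beta_i^2\le\frac{m^2}2+\frac z2\log_2N .$$
It follows that
$$\pi_T(y)\le\pi_0(y)\;2^{\,m^2/2+C(m+\log_2N)\log_2N}\;e^X .$$
With Step 1, this gives the first bound in (I).

For the second bound, apply Lemma 3(II), in which $n\le S$. It gives $\Gamma^{(i)}\le Cm\min\{\beta_i,m\}$. The $\beta_i$ of all early forks but the last sum to at most $m$. So the early forks gain at most $2Cm^2$ in total, and the late forks gain at most $X$. Step 1 completes the proof of (I).

**Step 4: discovery.** By a union bound, discovery within $T$ steps has probability at most $G\sum_{t<T}\mathbb E\pi_t(\mathcal A_H^*)\le GT\,A(T)\,\delta$. Therefore
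$$\frac1{2G\delta}\le\mathsf T\,A(\mathsf T). \tag{A.6}$$
At $T=\mathsf T$ we have $m\le\log_2\mathsf T+3$. Hence $\Delta\le\frac12(\log_2\mathsf T+C\log_2N)^2$ and $\Delta\le C(\log_2\mathsf T+3)^2$. Solving for $\mathsf T$ proves (II). ∎

### A.4 Proof of Proposition 2

Set $\zeta=1/(20N)$, so $\rho=1+10\zeta$. For large $B$ we have $M\le2B$ and $2^M\le U/B^2$. The coefficient is common to all states, so the clocks along a response are nonincreasing with depth.

**The base probability.** The root, the fuses and the normalizers of the locks together contribute a factor $\Theta(1)$ to $\pi_0(y^k)$. Thus $\delta=\Theta\big(e^{-B}\prod_ie^{-b_i}\big)$.

Put $\nu=\log_2(\epsilon U/B)$. Then $\log_2v_i=\nu-i$ and $M=\lfloor\nu-\log_2B\rfloor$. Since $\nu=\Theta(B)$,
$$\sum_{i\le M}\log_2v_i=\frac{\nu^2}2+O(B),\qquad\sum_{i\le M}\log_2\ln v_i=\nu\log_2B+O(B).$$
Adding these gives
$$\log_2\frac1\delta=\frac12(\nu+\log_2B)^2+O(B)=\frac12\log_2^2U+O(\log U). \tag{A.7}$$
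So $U=\Theta\big(2^{\sqrt{2\log_2(1/\delta)}}\big)$ and $H=O(\log(1/\delta))$. Also $\ln(1/\delta)<0.8B^2$ for large $B$, which implies $(3/4)^F\le\delta$.

**Proof of (I).** The lower bound is Proposition 1. For the upper bound, let the level be $k\in K$ and consider the states along $y^k$.

*The window.* Let $t^\dagger$ be the first time that the clock of the first fuse exceeds $(1+4\zeta)U$. The root stays uniform, so a rollout visits this fuse with probability $1/N$. By (A.2), $\mathbb Et^\dagger=O(U)$.

Since $1+4\zeta\le(1-\zeta)\rho$, Lemma 5 shows that every fuse has $D_2\ge B-O(1)$ before $t^\dagger$. During this period a rollout leaves $y^k$ at a fuse with probability $O(Fe^{-B})=o(1)$. The clock of the first fuse minus the clock of the timer is nondecreasing in time, and by (A.2) its expectation at $t^\dagger$ is $o(U)$. So with probability $1-o(1)$ this difference is at most $\zeta U$ up to time $t^\dagger$.

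Let $t_0$ be the first time that the timer's clock reaches $(1+\zeta)U$. On the event just described, $t_0\le t^\dagger$ and the first fuse has clock at most $(1+2\zeta)U+1$ at $t_0$. Clocks advance by at most $1$ per step. Hence
$$\mathbb P\big(t^\dagger-t_0\ge\zeta U\big)=1-o(1). \tag{A.8}$$
By Lemma 5, the timer's token has probability at least $1/(eN)$ from $t_0$ on.

*The locks.* Let $t_i$ be the first time at or after $t_{i-1}$ at which lock $i$ has $D_2\le1/B$. During $[t_i,t^\dagger)$, its token has probability at least
$$\frac{e^{-1/B}}{2+Ne^{-B^2/2}}\ge\tfrac12e^{-2/B}.$$
Since $M\le2B$, a rollout reaches lock $i$ with probability at least $c2^{-i}$ during $[t_{i-1},t^\dagger)$.

We have $e^{b_i}/b_i\le v_i$ and $\ln B\le v_i$. By Lemma 4, lock $i$ receives weight at most $Cv_i$ during $[t_{i-1},t_i)$. By (A.2), the expected number of steps in $[t_{i-1},\min\{t_i,t^\dagger\})$ is at most $C2^iv_i=C\epsilon U/B$. Here $C$ does not depend on $\epsilon$. Sum over $i\le M$ and apply Markov's inequality. For a small enough constant $\epsilon$,
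$$\mathbb P\Big([t_0,\min\{t_M,t^\dagger\})\text{ contains at most }\zeta U/2\text{ steps}\Big)\ge0.9. \tag{A.9}$$

*The discovery.* Each step in $[t_M,t^\dagger)$ samples $y^k$ with conditional probability at least $c2^{-M}$. So the expected number of such steps not preceded by a discovery is $O(2^M)=o(U)$. With probability $1-o(1)$, this number is less than $\zeta U/2$.

Together with (A.8) and (A.9), this shows that discovery precedes $t^\dagger$ with probability at least $0.9-o(1)$. By Markov's inequality, $t^\dagger\le CU$ with probability at least $0.9$. Discovery thus occurs within $CU$ steps with probability at least $0.8-o(1)$.

**Proof of (II).** Level $1$ leaves the policy unchanged, so let the level be $k'\ge2$ with $k'\notin K$. Fix $k\in K$. Let $\ell=Uk/\min\{k,k'\}$ be the lifetime of the timer on $y^k$.

If $k'<k$, the narrow fuses have lifetime $\rho(k'/k)\ell$. If $k'>k$, the wide fuses have lifetime $\rho(k/k')\ell$. In both cases, $F$ of the fuses have lifetime at most $\rho(1-1/N)\ell\le(1-10\zeta)\ell$.

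Let $t^*\le\infty$ be the first time that the timer's clock exceeds $(1-\zeta)\ell$. From then on, the clocks of these $F$ fuses exceed $1+\zeta$ times their lifetime. By Lemma 5, each gives token $1$ probability at most $1/(1+e^{-1})<3/4$. Hence
$$\pi_t(y^k)\le(3/4)^F\le\delta\qquad\text{for all }t\ge t^*.$$

Before $t^*$, Lemma 5 shows that the timer's token has probability at most $Ce^{-B}$, a constant multiple of its base probability. The token of each lock has rank $2$, so
$$d_t(\text{lock }i)\le Ce^{-B}\,2^{1-i}\,d_t(\text{timer}).$$
By (A.2), the clocks of all locks at $t^*$ have expected sum at most $Ce^{-B}(\ell+1)=O(1/B)$. With probability $1-o(1)$, this sum is at most $1$. On that event, Lemma 1 shows that the locks together gain a factor of at most $e^\Lambda$ before $t^*$. The root and the fuses gain nothing.

A union bound over $K$ now gives $\sup_t\pi_t(\mathcal A_H^*)\le C\delta$ with probability $1-o(1)$. So discovery within $T$ steps has probability at most $o(1)+CGT\delta$, uniformly over schedules. This proves (II).

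**Proof of (III).** Write $V$ for the current probability of the unique correct response. By the proof of (I), discovery occurs within $CU$ steps with probability at least $0.8-o(1)$. For a small enough $c$, the probability that it occurs within these steps while $V<c/U$ is at most $0.05$, by a union bound.

From the discovery on, a REINFORCE step without a correct rollout changes nothing. Consider a step with one, and let $p_h$ be the probability of the correct token at depth $h$. The step raises that token's logit by at least $\eta(1-p_h)/G$ and lowers the others. So it raises $\ln V$ by at least
$$c\sum_h(1-p_h)^2\ge\frac c4\min\Big\{1,\frac{\ln^2(1/V)}H\Big\}.$$
The inequality is clear if some $p_h\le1/2$. Otherwise it follows from $1-p_h\ge\frac12\ln(1/p_h)$ and the Cauchy–Schwarz inequality.

Recall that $H=O(B^2)$. While $V\le U^{-1/2}$, each successful step multiplies $V$ by at least a constant greater than $1$. The expected wait for such a step is at most $1/V$. Starting from $V\ge c/U$, these waits sum to $O(U)$.

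After that, $O(HB)$ successful steps bring $V$ to $1/2$, each with expected wait at most $\sqrt U$. The expected total time after discovery is thus $O(U)$. Markov's inequality, with failure probability $0.1$, completes the proof. ∎

### A.5 Proof of Corollary 1

The lower bound in (I) is Proposition 1(II). For the upper bound, take $K=\{k\}$ and choose $B$ so that $\log_2U=\sqrt{2\log_2(1/\delta)}+C$, with $C$ a large constant. By (A.7), the task has base success probability at most $\delta$. By Proposition 2(I), $\mathsf T_k=O(U)$.

For (II), the zero schedule and (A.6) give
$$\mathsf T_{k'}\le\lceil1/(G\delta)\rceil\le\lceil2\,\mathsf T_kA(\mathsf T_k)\rceil,$$
which is the stated inequality. On the tasks of Proposition 2 with $K=\{k\}$, we have $\mathsf T_k=\Theta(U)$ and $\mathsf T_{k'}=\Theta(1/\delta)$. Equality then follows from (A.7). ∎
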